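# Limits to Fast Convergence in Semi-Anonymous Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified log-linear learning brings the expected potential of a $\lambda$-Lipschitz semi-anonymous potential game within $\varepsilon$ of its maximum in time nearly linear in the number of players $n$. The guarantee of Borowski and Marden, however, carries a factor exponential in $m/\varepsilon$, where $m$ is the number of populations. We prove two lower bounds showing that the exponential dependence is not an artifact of the algorithm. Both assume small $\varepsilon$, large $n$, and update rates of the same order as in that guarantee. First, for $m$ equal populations with two actions each and $\lambda\ge 25m$, every memoryless rule with the same information as modified log-linear learning needs time $n(\lambda/\varepsilon)^{\Omega(m/\varepsilon)}$. This matches the guarantee up to the constant in the exponent and a factor $\log\log n$. Second, we consider time-homogeneous rules that observe the whole aggregate state, look and move a bounded distance, and share a memory of bounded size. They need not be reversible. For fixed numbers of populations and actions and no Lipschitz condition, their optimal convergence time is $n^{\Theta(1/\varepsilon)}$. For one population with two actions, large $\lambda$ and any $n\ge\lambda$, they need time $\lambda^{\Omega(1/\varepsilon)}$.

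## I. Introduction

Distributed control laws are often obtained by letting agents repeatedly play a game whose potential is the system objective. *Log-linear learning* [3] suits this purpose because its long-run behavior concentrates on potential maximizers. Its weakness is speed, since it can take time exponential in the number of agents [2].

Shah and Shin [2] showed that state-dependent update rates make the convergence time nearly linear in anonymous games with a Lipschitz potential. Borowski and Marden [1] extended this to $m$ populations with at most $s$ actions each. Their bound contains a factor $(ms\lambda/\varepsilon)^{O(ms/\varepsilon)}$, and they remark that its dependence on $m$ and $s$ may be conservative. Without the Lipschitz condition, Maddux, Ouhamma and Kamgarpour [4] obtained time $(n^s/\varepsilon)^{O(1/\max\{\varepsilon,\Delta\})}$ for one population, where $\Delta$ is the gap between the two largest values of the potential. In the worst case, all of these exponents grow as $1/\varepsilon$.

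The lower bounds that we know of do not say whether a different rule could avoid this. Most concern a particular algorithm, such as logit dynamics [5], follow the regularized leader [6], or simulated annealing, for which an exponent proportional to $1/\varepsilon$ is known (see [7]). Communication bounds [8], [9] cover all uncoupled dynamics, but cannot exceed the size of the game's description, which here is polynomial in $n$. The closest result for a whole class of rules is due to Becchetti et al. [10], who show that every memoryless opinion dynamics needs $\Omega(n^2)$ updates to spread one bit.

We ask how much any learning rule with limited memory can improve on [1]. Our contributions are the following.

– We study memoryless rules in which an agent knows what it knows in [1]: its own payoffs, and how many members of its population share its action. Theorem 1 gives the lower bound $n(\lambda/\varepsilon)^{\Omega(m/\varepsilon)}$ for equal two-action populations, $\lambda\ge25m$, small $\varepsilon$ and large $n$. In this range, the form of the bound in [1] is right in $n$, $m$, $\lambda$ and $\varepsilon$ simultaneously.

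– We then let the rule observe the full aggregate state, evaluate the potential at all nearby states, and use a shared memory of bounded size. For fixed $m$ and $s$, small $\varepsilon$ and large $n$, Theorem 2 gives the lower bound $n^{\Omega(1/\varepsilon)}$ for unrestricted potentials. As $\varepsilon$ decreases, this exceeds every fixed power of the number of states. For one two-action population, the theorem also gives $\lambda^{\Omega(1/\varepsilon)}$ whenever $\lambda$ is large and $n\ge\lambda$.

– We show by an example that some bound on the memory is necessary.

The proof of Theorem 1 uses birth–death chains, and its factor $n$ comes from an estimate of the kind used in [10]. The proof of Theorem 2 expresses absorption probabilities through spanning forests, as in the finite-memory lower bounds of Leighton and Rivest [12] and Dwork and Stockmeyer [13]. The study of such limits goes back to Hellman and Cover [11]. The new ingredient is a lower bound for multilinear forms that select a maximum (Lemma 3). Its proof combines a regularized version of the scaling problem behind Gurvits's capacity [14] with an argument in the style of fooling sets from communication complexity.

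## II. Semi-Anonymous Potential Games

There are $n$ agents, divided into $m$ populations. The agents in a population share an action set with between $2$ and $s$ elements. The *aggregate state* $x$ lists, for each population and action, the number of agents choosing that action, divided by $n$. Let $X$ be the set of aggregate states, so that $|X|\le(n+1)^{m(s-1)}$.

Two states are *adjacent* if they differ by one agent's action. This graph has degree at most $ms^2$, and its distance is $\operatorname{dist}(x,y)=\frac n2\|x-y\|_1$.

**Definition 1** ([1])**.** A game is a *semi-anonymous potential game* if each utility $U_i$ depends only on agent $i$'s action and the aggregate state, and there is a function $\phi$ on $X$ such that every unilateral deviation changes the deviator's utility and $\phi$ by the same amount.

All potentials below take values in $[0,1]$. A potential is *$\lambda$-Lipschitz* if $|\phi(x)-\phi(y)|\le\lambda\|x-y\|_1$. Equivalently, it changes by at most $2\lambda/n$ along each edge. In particular, every potential is $(n/2)$-Lipschitz.

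The *loss* at $x$ is $\max\phi-\phi(x)$. Given $\varepsilon$, a rule *converges by time $T$* on a class of games if its expected loss is at most $\varepsilon$ at every time $t\ge T$, for every game in the class and every initial action profile. A rule may be tailored to $\varepsilon$, $\lambda$ and the population sizes.

**Example 1** (Separate resources)**.** Each agent of population $j$ either uses that population's resource (action $1$) or stays idle (action $0$). If $z_j$ agents use resource $j$, it yields welfare $f_j(z_j)$. Under marginal contribution utilities, a user receives $f_j(z_j)-f_j(z_j-1)$ and an idle agent receives $0$. The potential is $\phi=\sum_j f_j(z_j)$.

The next example shows where an exponent $1/\varepsilon$ comes from, and why it is hard to establish for general rules.

**Example 2** (Isolated peaks)**.** Let every agent's utility be $\phi$, where $\phi$ vanishes except at $N$ well separated peaks. A peak of *level* $k$ has potential $4\varepsilon k$. Suppose that a rule visits all peaks equally often and stays at a peak of level $k$ for mean time $\tau_k$. The game with one peak of level $k+1$ and all others of level $k$ then forces $\tau_{k+1}\ge(N-1)\tau_k$. There are about $1/(4\varepsilon)$ levels, which suggests a bound of $N^{\Omega(1/\varepsilon)}$.

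This is not a proof for general rules. A rule can treat each peak differently, and it can use the level of a peak to decide where to go next. It may therefore favor a peak by returning to it often, without ever staying long.

## III. Main Results

### A. Learning Rules

Let $z_i$ be the number of agents in agent $i$'s population who share its action, including $i$. In modified log-linear learning, agent $i$ revises at rate $\alpha n/z_i$ and chooses an action with probability proportional to $e^{\beta U_i}$. For $\lambda\ge1$ and large $n$, Theorem 1 of [1] gives convergence by time

$$
\frac{C(m,s)}{\alpha}\,e^{3\beta}\,n\Big(\log\log n+\log\frac\beta\varepsilon\Big),
\qquad \beta=\frac{4m(s-1)}{\varepsilon}\log\frac{8ms\lambda}{\varepsilon},
\tag{1}
$$

where $C(m,s)=(2m)^{O(m)}$ for fixed $s$. We compare (1) with two classes of rules.

**Definition 2.** Suppose that all action sets are $\{0,1\}$. In a *population-local rule*, each agent $i$ switches action at a rate of at most $n/z_i$. This rate is an arbitrary function of the agent's population, its current action, the count $z_i$, and the payoffs $U_i(0,a_{-i})$ and $U_i(1,a_{-i})$.

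**Definition 3.** Suppose that every agent's utility is $\phi$. A *rule with memory $D$ and range $r\ge1$* assigns to each $\phi$ a time-homogeneous continuous-time Markov chain on $X\times\{0,\dots,D-1\}$, with the memory initially $0$, such that:

(i) each jump moves the aggregate state by distance at most $r$;

(ii) the rates out of $(x,u)$ depend on $\phi$ only through its values within distance $r$ of $x$;

(iii) the rates out of each state sum to at most $n$.

Modified log-linear learning satisfies Definition 2 when $\alpha\le1$. It satisfies Definition 3 with $D=r=1$ when $\alpha\le1/(ms)$. Standard log-linear learning, binary log-linear learning and Metropolis learning with unit-rate clocks also satisfy both definitions. The bounds on the rates only fix the unit of time.

### B. Population-Local Rules

**Theorem 1.** *Let $\varepsilon\le1/800$, $\lambda\ge25m$ and $n\ge m\lambda/\varepsilon$, and let each population have $n/m$ agents. If a population-local rule converges by time $T$ on all $\lambda$-Lipschitz games of Example 1, then*

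$$
T\ \ge\ n\left(\frac{\lambda}{100\,\varepsilon}\right)^{m/(160\varepsilon)} .
$$

The proof is in Appendix B. Under these hypotheses, (1) with $\alpha=1$ is $n\log\log n\cdot(\lambda/\varepsilon)^{O(m/\varepsilon)}$. A different choice of clocks or response probabilities can therefore improve only the constant in the exponent and the factor $\log\log n$.

The dependence on $m$ arises even though the populations do not interact. Their losses add, so some population must be accurate to about $\varepsilon/m$. A population that is this sensitive to small changes in welfare is very slow to cross a deep valley.

### C. Rules with Bounded Memory

**Theorem 2.** *Fix $m,s,D$ and $r$. There is a constant $c>0$ such that, for each $\varepsilon\in(0,c]$, there is a $\lambda_0$ for which every rule with memory $D$ and range $r$ satisfies the following.*

*(a) If $n\ge2\lambda_0$ and the rule converges by time $T$ for every potential $\phi:X\to[0,1]$, then $T\ge n^{c/\varepsilon}$.*

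*(b) If $m=1$, $s=2$, $n\ge\lambda\ge\lambda_0$, and the rule converges by time $T$ for every $\lambda$-Lipschitz potential, then $T\ge\lambda^{c/\varepsilon}$.*

The proof is in Appendix C. It assumes no reversibility, symmetry or monotonicity in payoffs. It also uses convergence from only one initial state, which the designer may choose.

Setting $\lambda=n/2$ in (1) gives $n^{O(1/\varepsilon)}$. The optimal convergence time in part (a) is therefore $n^{\Theta(1/\varepsilon)}$, and modified log-linear learning attains it. In particular, no rule with bounded memory and range can replace (1) by a bound of the form $f(\varepsilon)(\lambda n)^{o(1/\varepsilon)}$, whatever the function $f$. The potentials used for part (a) take values in multiples of $4\varepsilon$, so the exponent $1/\Delta$ in [4] cannot be replaced by $o(1/\Delta)$ either.

The difficulty does not lie in finding the maximizer, which a simple random walk visits within $O(|X|^2)$ expected steps. It lies in remaining at the best peak while still being able to leave the others.

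## IV. Illustrative Example

The following rule shows that the constant $c$ in Theorem 2(a) must decay with $D$.

**Example 3** (Remembering a rounded record)**.** Fix $m$ and $s$, and let $D\le1/\varepsilon$ and $n\ge\max\{ms^2,1/\varepsilon\}$. Put $\beta=(3/\varepsilon)\log(6|X|/\varepsilon)$ and

$$
b(x)=\min\{\lfloor D\phi(x)\rfloor,D-1\},\qquad
w_u(x)=\exp\big(\beta\,(\phi(x)-u/D+\varepsilon/3)_+\big).
$$

At a state $(x,u)$ with $b(x)>u$, the only transition sets the memory to $b(x)$, at rate $1$. Otherwise, the process moves to each neighbor of $x$ at rate $1/w_u(x)$. In the latter case,

$$
1\le w_u(x)\le W:=(6|X|/\varepsilon)^{1+3/(\varepsilon D)} .
$$

The successive aggregate states form a simple random walk. Hence the memory reaches its final value $u^\star=\max b$ in expected time $O(W|X|^2)$. With probability at least $1-\varepsilon/4$, it does so by time $O(W|X|^2/\varepsilon)$.

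From then on, the chain is reversible with stationary distribution proportional to $w_{u^\star}$. Every stationary probability and every stationary edge flow is at least $1/(W|X|)$. Bounding the oscillation of a function along a path shows that the spectral gap is at least $1/(W|X|^2)$. The chain is therefore within $\varepsilon/4$ of stationarity in total variation after a further time $W|X|^2\log(4W|X|/\varepsilon)$ [16].

Since $\max\phi\ge u^\star/D$, a state with loss at least $\varepsilon/3$ has at most $e^{-\beta\varepsilon/3}=\varepsilon/(6|X|)$ times the weight of a maximizer. The stationary expected loss is thus at most $\varepsilon/2$. Adding the three errors, this rule with memory $D$ and range $1$ converges by time $n^{O(1/(\varepsilon D))}$ for every potential.

## V. Conclusion

For equal two-action populations with $\lambda\ge25m$, the guarantee of [1] has essentially the best form available to memoryless rules with the same information. For unrestricted potentials, its exponent $1/\varepsilon$ remains necessary even with full observation of the aggregate state, bounded look-ahead and bounded shared memory.

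Two gaps remain. Our proof gives $c=2^{-O(D\log 2D)}$, whereas Example 3 shows only that $c=O(1/D)$. In addition, Theorem 2 does not cover $n\gg\lambda$ when $X$ has dimension two or more. There, the fine detail of the aggregate state might itself serve as a large memory.

## Appendix

### A. Markov chain preliminaries

*Birth–death chains* [16, Section 2.5]. Consider a birth–death chain on $\{0,\dots,n_0\}$ with positive rates $q$. Its stationary distribution is proportional to weights $w$ that satisfy $w(z+1)/w(z)=q(z,z+1)/q(z+1,z)$. Write $w(I)$ for the total weight of a set $I$. The mean time to reach $z-1$ from $z$ is

$$
\frac{w([z,n_0])}{w(z)\,q(z,z-1)}. \tag{2}
$$

*The forest formula* [15, Chapter 6, Lemma 3.3]. Consider a finite discrete-time chain in which an absorbing state can be reached from every state. A *forest* chooses one successor for each non-absorbing state without creating a cycle. Its weight is the product of the chosen transition probabilities. Starting from $y$, the probability of absorption at $\partial$ is

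$$
\frac{\text{total weight of the forests in which } y \text{ leads to }\partial}{\text{total weight of all forests}}. \tag{3}
$$

### B. Proof of Theorem 1

Set

$$
n_0=\frac nm,\qquad \eta=\frac{4\varepsilon}m,\qquad
\ell=2\Big\lceil\frac{8\varepsilon n_0}{\lambda}\Big\rceil,\qquad
M=\Big\lceil\frac{\lambda}{100\varepsilon}\Big\rceil .
$$

The hypotheses give $16\varepsilon n_0/\lambda\le\ell\le32\varepsilon n_0/\lambda$ and $25m\le M\le\lambda/(96\varepsilon)$. Together with $\lambda\ge25m$, these imply

$$
\frac{8\eta}{\ell}\le\frac{2\lambda}{n},\qquad 3M\ell\le n_0,\qquad M\ge\frac1\eta,\qquad \ell\ge\frac{4n}{M^2}. \tag{4}
$$

In a game of Example 1, the numbers of users of the $m$ resources are independent birth–death chains. In population $j$, the two rates across the edge $\{z,z+1\}$ are at most $n$, and they depend on the game only through $f_j(z+1)-f_j(z)$.

To make these rates positive, add to each of them a constant $\delta\in(0,n]$ with $2m\delta T\le\varepsilon$. An added jump occurs by time $T$ with probability at most $\varepsilon$. Hence, in every $\lambda$-Lipschitz game of Example 1 and from every initial state, the perturbed process satisfies

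$$
\mathbb E[\text{loss at time }T]\le2\varepsilon . \tag{5}
$$

We use the perturbed process from now on. Its rates are at most $2n$. Starting it in stationarity shows that its stationary expected loss is also at most $2\varepsilon$.

We need two lemmas. The first finds a population that is sensitive to welfare differences of size $\eta$. The second shows that, in this population, a rise of $5\eta$ multiplies stationary weight by at least $\sqrt M$. A *profile* is a function $F$ on an interval of integers, with values in $[0,6]$ and increments of absolute value at most $8/\ell$.

**Lemma 1.** *There is a population $j$ with the following property. For every profile $F$ on $[0,n_0]$, the stationary distribution of population $j$ under $f_j=\eta F$ gives probability at least $1/2$ to $\{F>\max F-1\}$.*

*Proof:* Otherwise, each population $j$ has a profile $F_j$ for which its stationary expected loss exceeds $\eta/2=2\varepsilon/m$. The potential $\sum_j\eta F_j(z_j)$ takes values in $[0,24\varepsilon]\subseteq[0,1]$ and is $\lambda$-Lipschitz by (4). Its stationary expected loss exceeds $2\varepsilon$, a contradiction. ∎

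Fix this population. Let $F$ be any function on an interval containing a reference point $t$. Write $w_F$ for the birth–death weights on that interval under the welfare $\eta F$, normalized by $w_F(t)=1$. These weights depend only on the increments of $F$.

**Lemma 2.** *Let $M\ell\le t\le2M\ell$. Let $G$ and $G'$ be profiles on $[t,n_0]$ that vanish at $t$ and have maxima $1$ and $6$, respectively. Then*

$$
w_{G'}(\{G'>5\})\ \ge\ \sqrt M\;w_G((t,n_0]).
$$

*Proof:* For $k\in\{2,5\}$, consider the profile on $[0,t]$ that equals $k$ up to $t-\ell$ and then decreases linearly to $0$ at $t$. Let $\mu_k$ be its total weight. Join it to any profile $F$ on $[t,n_0]$ with $F(t)=0$. Lemma 1 gives

$$
w_F((t,n_0])\le\mu_k\quad\text{if }\max F\le k-1, \tag{6}
$$

$$
w_F(\{F>\max F-1\})\ge\mu_k\quad\text{if }\max F\ge k+1. \tag{7}
$$

Applying (6) to $G$ with $k=2$ and (7) to $G'$ with $k=5$, it suffices to prove $\mu_5\ge\sqrt M\mu_2$.

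For $1\le b\le M$, define the block $I_b=(t+(b-1)\ell,\;t+b\ell]$, which lies in $[0,n_0]$ by (4). A *tent of height $h\le4$* on $I_b$ rises linearly from $0$ to $h$ at the midpoint of the block and returns linearly to $0$. Let $W_b(h)$ be the weight of $I_b$ when $F$ consists of this tent alone. By (7) and (6),

$$
W_b(3)\ge\mu_2,\qquad W_b(4)\le\mu_5 .
$$

Placing tents of height $3$ on $I_1,\dots,I_{b-1}$ multiplies all weights in $I_b$ by a factor $\kappa_b$. This factor does not depend on the profile in or beyond $I_b$. If these tents are followed by a tent of height $4$ on $I_b$, then $\{F>3\}\subseteq I_b$, and (7) gives $\kappa_bW_b(4)\ge\mu_2$. Hence $\kappa_b\ge\mu_2/\mu_5$.

Finally, place tents of height $3$ on all $M$ blocks. By (6),

$$
\mu_5\ \ge\ \sum_{b=1}^M\kappa_bW_b(3)\ \ge\ M\mu_2^2/\mu_5 . \qquad ∎
$$

*Proof of Theorem 1:* Let $t_k=(M+k)\ell$. For $1\le k\le M$, define the ramp

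$$
F_k(z)=\min\{(z-t_0)/\ell,\ k\},\qquad z\in[t_0,n_0].
$$

Let $Q_k=w_{F_k}((t_{k-1},n_0])$, with weights normalized at $t_0$.

For $k+5\le M$, the ramps $F_k$ and $F_{k+5}$ agree up to $t_{k-1}$. On $[t_{k-1},n_0]$, subtracting $k-1$ turns them into profiles with maxima $1$ and $6$ and leaves their increments unchanged. Lemma 2 therefore gives

$$
Q_{k+5}\ge\sqrt M\,Q_k .
$$

Let $p$ be the largest integer such that $H:=5p+1\le1/(2\eta)$. Then $p\ge m/(40\varepsilon)-6/5$, and $Q_H\ge M^{p/2}Q_1$.

Consider the game in which all other resources yield zero welfare and

$$
f_j(z)=\begin{cases}1-z/t_0,& z\le t_0,\\ \eta F_H(z),& z\ge t_0.\end{cases}
$$

By (4), its potential is $\lambda$-Lipschitz. Every state with $z\ge t_0$ has loss at least $1/2$. By (5), the chain started from any such state reaches $t_0$ by time $T$ with probability at least $1/2$. The mean time to reach $t_0$ from $n_0$ is thus at most $2T$.

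On the other hand, write $w=w_{F_H}$ and sum (2) over $z\in(t_0,t_1]$. For these $z$ we have $w([z,n_0])\ge Q_H$. Moreover $w((t_0,t_1])\le Q_1$, because $F_H=F_1$ on $[t_0,t_1]$. The Cauchy–Schwarz inequality gives

$$
2T\ \ge\ \frac{Q_H}{2n}\sum_{z\in(t_0,t_1]}\frac1{w(z)}\ \ge\ \frac{Q_H\,\ell^2}{2n\,Q_1}\ \ge\ 8n\,M^{p/2-4},
$$

where the last step uses (4). Since $\varepsilon\le1/800$, we have $p/2-4\ge m/(80\varepsilon)-5\ge m/(160\varepsilon)$, and the theorem follows. ∎

### C. Proof of Theorem 2

We again need two lemmas. The first shows that nonnegative multilinear forms can select the largest of many levels only if their inputs span a very wide range. The second obtains such forms from a learning rule.

Let $v_i(j)\in[1/R,1]^P$ be vectors indexed by $1\le i\le N$ and $0\le j\le K$. Let $B\ne0$ and $A_1,\dots,A_N$ be functions on $(\mathbb R^P)^N$ that are linear in each of their $N$ arguments and have nonnegative coefficients. For $\omega\in\{0,\dots,K\}^N$, write $B[\omega]=B(v_1(\omega_1),\dots,v_N(\omega_N))$, and likewise $A_i[\omega]$. We call these data an *$(N,K,P,R)$-selector* if

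$$
\sum_iA_i[\omega]\le B[\omega]\quad\text{for all }\omega, \tag{8}
$$

$$
A_i[\omega]\ge\tfrac13B[\omega]\quad\text{whenever }\omega_i>\omega_{i'}\text{ for all }i'\ne i. \tag{9}
$$

**Lemma 3.** *Fix integers $P\ge1$ and $K\ge2P$. For all sufficiently large $N$, every $(N,K,P,R)$-selector has $R\ge N^{K/(9P^2)}$.*

*Proof:* Suppose not. Enlarging $R$ preserves the definition, so we may take $R=N^{K/(9P^2)}$. Put

$$
\Lambda=2\log R,\qquad\theta=(10K\Lambda)^{-2},\qquad\rho=\theta^K .
$$

Then $\rho=N^{-o(1)}$. For large $N$, we have $\Lambda\ge1$ and $\rho\ge1/R$.

The argument has three steps. Step 1 builds, for each $k$, a mixture of inputs with levels at most $k$ in which every level has appreciable weight. Step 2 finds an index at which these mixtures are consistent with one another. Step 3 shows that, at this index, the mixtures must repeatedly grow by a factor close to $N$.

**Step 1, Balanced mixtures:** For $1\le k\le K$ and $g\in\mathbb R^{N\times k}$, define

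$$
V_i(g)=v_i(0)+\sum_{j=1}^ke^{g_{ij}}v_i(j),\qquad
H_k(g)=\log B(V(g))+\Lambda\sum_{i=1}^N\sum_{j=1}^k\theta^je^{-g_{ij}/\Lambda}.
$$

With the convention $g_{i0}=0$, multilinearity gives

$$
B(V(g))=\sum_{\omega\in\{0,\dots,k\}^N}B[\omega]\prod_ie^{g_{i\omega_i}} . \tag{10}
$$

Every $B[\omega]$ is positive. Hence $\log B(V(g))$ is convex, and $H_k(g)\to\infty$ as $\|g\|\to\infty$. Let $g^k$ minimize $H_k$, and put $V^k=V(g^k)$.

Let $p^k_{ij}$ be the fraction of the sum (10), evaluated at $g^k$, that comes from terms with $\omega_i=j$. For $j\ge1$, the first-order condition is

$$
p^k_{ij}=\theta^je^{-g^k_{ij}/\Lambda}. \tag{11}
$$

Changing $\omega_i$ changes $B[\omega]$ by a factor of at most $R$, so

$$
R^{-1}e^{g^k_{ij}}\,p^k_{i0}\ \le\ p^k_{ij}\ \le\ R\,e^{g^k_{ij}} . \tag{12}
$$

If $g^k_{ij}<-\Lambda$, then (11) gives $p^k_{ij}>\rho$, while (12) gives $p^k_{ij}<1/R\le\rho$. Thus $g^k_{ij}\ge-\Lambda$ for all $i$ and $j$. By (11), $p^k_{ij}\le e\theta^j$ for $j\ge1$, and hence $p^k_{i0}\ge1/2$. The left inequality in (12) now gives $e^{g^k_{ij}}\le2e\theta R\le R$. Using (11) once more, we conclude that

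$$
R^{-2}\le e^{g^k_{ij}}\le R,\qquad p^k_{ij}\ge\rho/e\qquad(1\le j\le k). \tag{13}
$$

**Step 2, Consistency:** Let $k<K$, and let $\tilde g$ be $g^{k+1}$ with its last column deleted. Dropping positive terms gives $H_k(\tilde g)\le H_{k+1}(g^{k+1})$.

Next, extend $g^k$ by a column whose entries all equal $-\Lambda$. This multiplies each coordinate of each $V_i^k$ by at most $1+1/R$. Since $g^{k+1}$ minimizes $H_{k+1}$,

$$
H_k(\tilde g)\ \le\ H_k(g^k)+N/R+e\Lambda N\theta^{k+1}\ \le\ H_k(g^k)+4\Lambda N\theta^{k+1}.
$$

By (13), both $\tilde g$ and $g^k$ lie in the cube $\|g\|_\infty\le\Lambda$. On this cube, the Hessian of $H_k$ is at least $\theta^k/(e\Lambda)$ times the identity. The gradient vanishes at $g^k$, so

$$
\|\tilde g-g^k\|_2^2\ \le\ 8e\Lambda^2\theta N\ \le\ \frac N{4K^2}.
$$

Consequently, the numbers

$$
d_i=\sum_{k=1}^{K-1}\sum_{j=1}^k\big(g^{k+1}_{ij}-g^k_{ij}\big)^2
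$$

sum to at most $N/(4K)$, and at most $N/4$ of them exceed $1/K$. By (8) and multilinearity, the numbers $\sum_{k=1}^KA_i(V^k)/B(V^k)$ sum over $i$ to at most $K$. At most $N/2$ of them exceed $2K/N$.

Fix an index $i$ outside both exceptional sets. By the Cauchy–Schwarz inequality, for all $1\le j\le k\le K$,

$$
|g^k_{ij}-g^j_{ij}|\le\sqrt{Kd_i}\le1,\qquad \frac{A_i(V^k)}{B(V^k)}\le\frac{2K}N . \tag{14}
$$

**Step 3, Repeated growth:** Define vectors in $\mathbb R^P$ by

$$
u_j=e^{g^j_{ij}}v_i(j),\qquad S_k=u_1+\dots+u_k .
$$

By (13), the coordinates of $u_j$ lie in $[R^{-3},R]$. By (14), $S_k\le eV_i^k$ coordinatewise. Leaving only the $i$th argument free, define the linear forms

$$
a_k(u)=\frac{A_i(u,V^k_{-i})}{B(V^k)},\qquad b_k(u)=\frac{B(u,V^k_{-i})}{B(V^k)}=\sum_{\sigma=1}^Pb_{k,\sigma}u_\sigma .
$$

Their coefficients are nonnegative. By (13) and (14),

$$
b_k(u_k)=p^k_{ik}\ge\rho/e,\qquad b_k(S_k)\le e,\qquad a_k(S_k)\le2eK/N. \tag{15}
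$$

The vectors in $V^k_{-i}$ involve only levels at most $k$. Expanding them and applying (9) to each term gives

$$
a_k(u_l)\ge\tfrac13b_k(u_l)\qquad(l>k). \tag{16}
$$

Let $\xi=\rho/(eP)$. By (15), each level $k\in\{1,\dots,K\}$ has a coordinate $\sigma$ with $b_{k,\sigma}u_{k,\sigma}\ge\xi$. Choose one and call it the *color* of $k$.

Suppose that $k<l$ have the same color $\sigma$. Since $b_{l,\sigma}u_{k,\sigma}\le b_l(S_l)\le e$,

$$
b_k(u_l)\ \ge\ b_{k,\sigma}u_{l,\sigma}
=\frac{(b_{k,\sigma}u_{k,\sigma})(b_{l,\sigma}u_{l,\sigma})}{b_{l,\sigma}u_{k,\sigma}}\ \ge\ \frac{\xi^2}e .
$$

By (16), $a_k(S_l)\ge\xi^2/(3e)>0$. Comparing this with (15),

$$
a_k(S_l)\ge\Gamma\,a_k(S_k),\qquad \Gamma:=\frac{\xi^2N}{6e^2K}=N^{1-o(1)} .
$$

Some coordinate of $S_l$ is therefore at least $\Gamma$ times the same coordinate of $S_k$. No coordinate decreases, so the product $\Pi_k$ of the coordinates of $S_k$ satisfies $\Pi_l\ge\Gamma\,\Pi_k$.

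Some color is shared by at least $K/P$ levels. These levels form at least $K/P-1\ge K/(2P)$ consecutive pairs, and hence

$$
N^{(1-o(1))K/(2P)}\ \le\ \Pi_K/\Pi_1\ \le\ (KR^4)^P=K^PN^{4K/(9P)} .
$$

Since $1/2>4/9$, this is false for large $N$. ∎

In case (a) of Theorem 2, put $\lambda=n/2$. In both cases, the rule then converges by time $T$ for every $\lambda$-Lipschitz potential.

**Lemma 4.** *There is an integer $\nu\ge1$, depending only on $m,s,D,r$, with the following property. In either case of Theorem 2, if $\varepsilon\le1/4$ and $\lambda\ge20mr$, there is an $(N,K,P,R)$-selector with*

$$
N=\Big\lfloor\frac\lambda{10mr}\Big\rfloor,\quad K=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\quad P=(\nu+1)^\nu,\quad R=\big(6(\nu+1)J\big)^\nu,
$$

*where $J=1+2r\lambda T/\varepsilon$.*

*Proof:* We define the potentials, reduce the process to an absorbing chain, and apply the forest formula.

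**Step 1, The potentials:** Fix an initial state. Let $\ell=\lceil n/(2\lambda)\rceil$, so that $n/(2\lambda)\le\ell\le n/\lambda$. In case (a), $\ell=1$.

Moving the agents of a largest population one by one from one action to another traces a geodesic in $X$ of length at least $n/m$. Mark points on it at spacing $5(\ell+r)\le10r\ell$. At most one of them is within distance $2(\ell+r)$ of the initial state, and we discard it. At least $N$ points remain. Call $N$ of them $x_1,\dots,x_N$.

For $\omega\in\{0,\dots,K\}^N$, define

$$
\phi_\omega(x)=\sum_{i=1}^N4\varepsilon\,\omega_i\Big(1-\frac{\operatorname{dist}(x,x_i)}\ell\Big)_+ .
$$

This potential takes values in $[0,1]$. It changes by at most $1/\ell\le2\lambda/n$ along each edge, so it is $\lambda$-Lipschitz.

Stop the process at an independent exponential time $\tau$ with mean $T/\varepsilon$. Since $\Pr[\tau<T]\le\varepsilon$, the expected loss at time $\tau$ is at most $2\varepsilon$. If $\omega_i$ is the strict maximum of $\omega$, every state at distance at least $\ell$ from $x_i$ has loss at least $4\varepsilon$. In that case,

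$$
\Pr[\operatorname{dist}(x(\tau),x_i)<\ell]\ge\tfrac12 . \tag{17}
$$

**Step 2, An absorbing chain:** When no visit is in progress, a *visit to $i$* begins as soon as the distance to $x_i$ is at most $\ell+r$. The visit ends as soon as this distance exceeds $2\ell+r$. By Definition 3(ii), the rates during a visit to $i$ depend on $\omega$ only through $\omega_i$. Between visits, they do not depend on $\omega$.

Call a state $(x,u)$ an *entry* of $i$ if $\operatorname{dist}(x,x_i)\in(\ell,\ell+r]$, and an *exit* of $i$ if $\operatorname{dist}(x,x_i)\in(2\ell+r,2\ell+2r]$. Every visit begins at an entry, and every completed visit ends at an exit. Each $i$ has at most $\nu$ entries and at most $\nu$ exits, where $\nu$ is $D$ times a constant depending on $m,s,r$. In case (a), this holds because $\ell=1$ and the degree is bounded. In case (b), it holds because $X$ is a path.

A completed visit contains at least $\ell/r$ jumps, and the expected number of jumps before $\tau$ is at most $nT/\varepsilon$. The expected number of visits begun before $\tau$ is therefore at most $1+rnT/(\ell\varepsilon)\le J$.

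Record the initial state and the states at which successive visits begin and end. At time $\tau$, record $\partial_i$ if a visit to $i$ is in progress, and $\partial_0$ otherwise. By the strong Markov property and the memorylessness of $\tau$, this record is a Markov chain with absorbing states $\partial_0,\dots,\partial_N$. Its transitions are of two kinds.

- From an entry of $i$, it moves to an exit of $i$ or to $\partial_i$, with probabilities that depend on $\omega$ only through $\omega_i$.
- From an exit or the initial state, it moves to an entry or to $\partial_0$, with probabilities that do not depend on $\omega$. The probability of moving to $\partial_0$ is positive.

Modify this chain so that at each entry, with probability $1/(6J)$, the successor is drawn uniformly from the at most $\nu+1$ possibilities just listed. Couple the two chains until the first such draw. The probability that one ever occurs is at most $J/(6J)=1/6$. By (17), if $\omega_i$ is the strict maximum, the modified chain is absorbed at $\partial_i$ with probability at least $1/3$.

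**Step 3, The forms:** There are at most $P$ ways to choose a successor for every entry of $i$. Let $v_i(j)$ list, for each such choice, the product of the modified transition probabilities when $\omega_i=j$. Each factor is at least $1/(6(\nu+1)J)$, so each product lies in $[1/R,1]$. If there are fewer than $P$ choices, pad the vector with unused coordinates equal to $1$.

The weight of a forest is the product of one coordinate of each $v_i(\omega_i)$ and a nonnegative factor independent of $\omega$. Whether a choice of successors is a forest, and where it leads the initial state, are also independent of $\omega$. By (3), the probability of absorption at $\partial_i$ is thus $A_i[\omega]/B[\omega]$, for multilinear forms $A_i$ and $B\neq0$ with nonnegative coefficients. These probabilities sum to at most $1$, which is (8). Step 2 gives (9). ∎

*Proof of Theorem 2:* Take $\nu$ and $P$ from Lemma 4, and set $c=1/(600\nu P^2)$. For $\varepsilon\le c$, we have $K\ge1/(8\varepsilon)\ge2P$. For large $\lambda$, we also have $N\ge\sqrt\lambda$, and Lemma 3 applies to the selector of Lemma 4. Taking $\nu$th roots,

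$$
6(\nu+1)\Big(1+\frac{2r\lambda T}\varepsilon\Big)\ \ge\ N^{K/(9\nu P^2)}\ \ge\ \lambda^{4c/\varepsilon}.
$$

Since $c/\varepsilon\ge1$, it follows that

$$
T\ \ge\ \lambda^{4c/\varepsilon-2}\ \ge\ \lambda^{2c/\varepsilon}\ \ge\ (2\lambda)^{c/\varepsilon}
$$

for all $\lambda$ beyond a threshold $\lambda_0$ that depends only on $m,s,D,r$ and $\varepsilon$. This proves (b). It also proves (a), where $2\lambda=n$. ∎
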